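# Growing inertia accelerates the double inertial subgradient extragradient method for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the double inertial subgradient extragradient method of Li and Wang, keeping its self-adaptive step size. We let the inertial parameter $\theta_n$ increase by at most $1/2$ per iteration and tie the other parameters to it. For solvable monotone Lipschitz problems, the best residual after $N$ iterations then has worst-case order exactly $(\sum_{n\le N}(1+\theta_n))^{-1/2}$. The choice $\theta_n=(n-1)/2$ gives the optimal order $1/N$ without a line search or knowledge of the Lipschitz constant, whereas the original parameter range cannot improve on $N^{-1/2}$. Weak convergence is preserved, also under the quasi-monotone hypotheses of Li and Wang. The rate follows from a general theorem: for maximal monotone inclusions, these inertial steps accelerate every hybrid proximal extragradient method that has a constant relative error $\sigma<1$ and step sizes of bounded relative variation.

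## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem (VIP) asks for $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0\qquad\forall y\in C.\tag{1}$$
We write $S$ for its solution set and $N_C$ for the normal cone of $C$. Since (1) means $0\in Ax^*+N_C(x^*)$, the accuracy of $y\in C$ can be certified by a vector $v\in Ay+N_C(y)$. We call $\|v\|$ a *residual* of $y$.

Korpelevich's extragradient method [12] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [7] replaced the second projection by a projection onto a half-space. Shehu, Iyiola and Reich [20] added inertia and relaxation, and Yao, Iyiola and Shehu [24] added a second inertial term. Li and Wang [13] allowed both inertial parameters to vary, used a non-monotone adaptive step size, and treated quasi-monotone operators. Their iteration is
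$$z_n=x_n+\delta_n(x_n-x_{n-1}),\quad w_n=x_n+\theta_n(x_n-x_{n-1}),\quad x_{n+1}=(1-\alpha_n)z_n+\alpha_nu_n,\tag{2}$$
where
$$\begin{gathered}y_n=P_C(w_n-\lambda_nAw_n),\qquad u_n=P_{T_n}(w_n-\lambda_nAy_n),\\ T_n=\{w\in H:\langle w_n-\lambda_nAw_n-y_n,w-y_n\rangle\le0\}.\end{gathered}\tag{3}$$
The papers [13, 20, 24] require $\theta_n\le1$ and $\inf\alpha_n>0$. The inertial terms are meant to make the method faster, and [13] supports this by experiments. We ask whether they can improve the *order* of convergence.

For monotone Lipschitz operators, extragradient-type methods fit into the hybrid proximal extragradient (HPE) framework of Solodov and Svaiter [22]. There the best residual after $N$ steps is $O(N^{-1/2})$ [15]. The lower bound for deterministic first-order methods has order $1/N$ [16, 25]. It is attained, even by the last iterate, by specially designed methods whose step sizes use the Lipschitz constant [6, 19, 25]. For adaptive steps without a line search, the recent paper [17] obtains a best residual of order $N^{-1/2}$; see also [21].

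The order $1/N$ is also known for nonexpansive maps and exact resolvents [5, 11, 18]. Those results do not cover (3), because the extragradient map need not be nonexpansive [10]. The inexact versions in [1, 3, 9] solve subproblems with increasing accuracy or regularize the operator, and they lose a logarithmic factor.

**Our contributions.** We keep (2), (3) and the step size of [13], and change only $\theta_n,\delta_n,\alpha_n$, as specified in (C2) below. Put $\Theta_N=\sum_{n\le N}(1+\theta_n)$.

- If $A$ is monotone and Lipschitz and $S\ne\emptyset$, the residuals satisfy $\sum(1+\theta_n)\|v_n\|^2<\infty$, with a uniform bound. For $\theta_n=(n-1)/2$, the best residual is $o(1/N)$, and so is the restricted gap at the last iterate $x_N$ (Theorem 4.4).
- A constant relative error does not obstruct acceleration. The weighted bound holds for arbitrary HPE steps with any $\sigma<1$, provided $\sum|\lambda_{n+1}/\lambda_n-1|<\infty$ (Theorem 4.1). As a consequence, a variant with restarts needs $O(\varepsilon^{-1/\nu})$ iterations for monotone $\nu$-Hölder operators, without knowing $\nu$ (Corollary 4.5).
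- The convergence theorems of [13] for quasi-monotone and strongly pseudo-monotone operators remain valid with the new parameters, under the same hypotheses on $A$ (Theorem 3.4).
- The order $\Theta_N^{-1/2}$ is exact. For parameters prescribed within the range of [13], the worst case is no better than $N^{-1/2}$ (Theorem 5.1).

The accelerated rates require monotonicity. For the residual of the *last* iterate we obtain every exponent below $1/(1+\sqrt{\mu(2-\mu)})$, where $\mu\in(0,1)$ is the step-size parameter. This number exceeds $1/2$ and tends to $1$ as $\mu\to0$. We do not prove the exponent $1$ for that quantity.

The proof rewrites (2) as a Halpern iteration with a moving anchor, a structure related to [2, 5], and compares it with an exact proximal trajectory. Yoon and Ryu [26] used such a comparison for particular anchored methods. Here the exact trajectory is driven by the anchors of the *inexact* one. A Fejér estimate controls these anchors, and the relative errors are absorbed in a weighted $\ell^2$ norm.

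Sect. 2 collects the tools. Sect. 3 presents the algorithm and its convergence, Sect. 4 proves the rates, and Sect. 5 proves the lower bound.

## 2. Preliminaries

**Definition 2.1.** The operator $A$ is called

(i) *monotone* if $\langle Ay-Ax,y-x\rangle\ge0$;

(ii) *$\eta$-strongly pseudo-monotone*, $\eta>0$, if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge\eta\|y-x\|^2$;

(iii) *quasi-monotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$,

in each case for all $x,y\in H$.

Let $S_D=\{x\in C:\langle Ay,y-x\rangle\ge0\ \forall y\in C\}$. Continuity of $A$ gives $S_D\subset S$. If $A$ is also monotone, then $S_D=S$ and $A+N_C$ is maximal monotone [4].

For a maximal monotone operator $B$, the resolvent $J_\lambda=(I+\lambda B)^{-1}$ is defined on $H$ and is nonexpansive. The identity $J_\lambda x=J_{\lambda'}\big(\frac{\lambda'}{\lambda}x+(1-\frac{\lambda'}{\lambda})J_\lambda x\big)$ gives
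$$\|J_{\lambda'}x-J_\lambda x\|\le|\lambda'/\lambda-1|\,\|x-J_\lambda x\|.\tag{4}$$

**Definition 2.2.** Let $\sigma\in[0,1)$ and $E\ge0$. A triple $(w,y,u)$ is a *$(\sigma,E)$-step for $B$ with step size $\lambda>0$* if, for some $\epsilon\ge0$,
$$\|u-y\|^2+2\epsilon\le\sigma^2\|w-y\|^2+E\tag{5}$$
and $\langle w-u-\lambda q,y-p\rangle\ge-\epsilon$ whenever $q\in Bp$.

For $E=0$ this is the HPE condition of [22]. The second requirement holds with $\epsilon=0$ if $w-u\in\lambda By$.

**Lemma 2.3** (Opial; see [4]). *Let $F\subset H$ be nonempty. If $\|w_n-x\|$ converges for every $x\in F$, and all weak cluster points of $\{w_n\}$ lie in $F$, then $\{w_n\}$ converges weakly to a point of $F$.*

**Lemma 2.4.** *Let $Y_n,h_n,k_n\ge0$ and $c_n\in[0,1]$ satisfy $Y_{n+1}\le(1-c_n)Y_n+c_nh_n+k_n$.*

*(i) ([23]) If $\sum c_n=\infty$, $h_n\to0$ and $\sum k_n<\infty$, then $Y_n\to0$.*

*(ii) If the recursion holds for $n<N$, then*
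$$\Big(\sum_{n\le N}c_nY_n^2\Big)^{1/2}\le Y_1+\Big(\sum_{n\le N}c_nh_n^2\Big)^{1/2}+\sum_{n<N}k_n.$$

*Proof of (ii).* We may assume equality in the recursion and use it to define $Y_{N+1}$. If all $k_n$ vanish, convexity gives $Y_{n+1}^2\le(1-c_n)Y_n^2+c_nh_n^2$. Summing yields $\sum_{n\le N}c_nY_n^2\le Y_1^2+\sum_{n\le N}c_nh_n^2$.

In general, each $k_j$ adds a solution of the homogeneous recursion that starts from $k_j$ at time $j+1$. By the case just proved, its weighted norm is at most $k_j$. Apply Minkowski's inequality. ∎

The next lemma compares an inexact step with an exact one. For $s=0$ it is the usual Fejér inequality.

**Lemma 2.5.** *Suppose that (5) holds, and put $d=w-y$ and $r=w-u$. Let $p,s\in H$ satisfy $\langle r-s,y-p\rangle\ge-\epsilon$, and put $\xi=w-p-s$. Then, for $\rho\in(0,1]$,*
$$\|\xi-\rho(r-s)\|^2+\rho\|d-s\|^2\le\|\xi\|^2+\rho\sigma^2\|d\|^2+\rho E.$$

*Proof.* Since $\xi=(y-p)+(d-s)$ and $d-r=u-y$,
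$$\begin{aligned}2\langle r-s,\xi\rangle&\ge\|r-s\|^2+\|d-s\|^2-\|u-y\|^2-2\epsilon\\&\ge\|r-s\|^2+\|d-s\|^2-\sigma^2\|d\|^2-E.\end{aligned}$$
Expand $\|\xi-\rho(r-s)\|^2$ and use $\rho^2\le\rho$. ∎

## 3. Weak and strong convergence

We use the following conditions.

**(C1)** $A$ is $L$-Lipschitz continuous on $H$, and $S_D\ne\emptyset$.

**(C2)** $0\le\theta_n\le\theta_{n+1}\le\theta_n+\frac12$ and, for a fixed $\rho\in(0,1]$,
$$\alpha_n=\frac{\rho}{\theta_{n+1}+2},\qquad\delta_n=\frac{(1-\rho)\theta_n}{\theta_{n+1}+2-\rho}.$$

**(C3)** $A$ is quasi-monotone and does not vanish on $C$. Moreover, $p_k\rightharpoonup p$ and $\liminf\|Ap_k\|=0$ imply $Ap=0$.

Conditions (C1) and (C3) are the hypotheses on $A$ in [13, Theorem 3.6]. The main instance of (C2) is
$$\theta_n=\frac{n-1}{2},\qquad\alpha_n=\frac{2\rho}{n+4},\qquad\delta_n=\frac{(1-\rho)(n-1)}{n+4-2\rho}.\tag{6}$$

**Algorithm 1** ([13], without its stopping test)

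1. Choose $\mu\in(0,1)$, $\lambda_1>0$, numbers $a_n\ge0$ with $\sum a_n<\infty$, and $x_0,x_1\in H$. Set $n=1$.
2. Compute $z_n,w_n,y_n,u_n,x_{n+1}$ by (2) and (3). Put $v_n=(w_n-u_n)/\lambda_n$.
3. If $\langle Aw_n-Ay_n,u_n-y_n\rangle>0$, put
$$\lambda_{n+1}=\min\left\{\frac{\mu(\|w_n-y_n\|^2+\|u_n-y_n\|^2)}{2\langle Aw_n-Ay_n,u_n-y_n\rangle},\ \lambda_n+a_n\right\}.$$
Otherwise put $\lambda_{n+1}=\lambda_n+a_n$.
4. Increase $n$ by one and return to step 2.

**Remark 3.1.** Lemma 3.2 shows that $\|v_n\|$ is a residual of $y_n$. The best iterate can therefore be recorded without further evaluations or projections.

From now on we write
$$t_n=\theta_{n+1}+2,\qquad b_n=1/t_n,\qquad\kappa_n=|\lambda_{n+1}/\lambda_n-1|,$$
$$d_n=w_n-y_n,\qquad r_n=w_n-u_n,\qquad m_n=w_n-\rho r_n,\qquad g_n=b_n(x_n-m_n).$$
Under (C2) we have $b_n\le\frac12$, $0\le t_{n+1}-t_n\le\frac12$ and $\sum b_n=\infty$.

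**Lemma 3.2.** *Let $A$ be $L$-Lipschitz. Put $\underline\lambda=\min\{\lambda_1,\mu/L\}$ and $\bar\lambda=\lambda_1+\sum a_n$. Algorithm 1 has the following properties.*

*(i) $\underline\lambda\le\lambda_n\le\bar\lambda$ and $\sum\kappa_n\le2\bar\lambda/\underline\lambda$.*

*(ii) $v_n\in Ay_n+N_C(y_n)$ and $\|u_n-y_n\|\le\lambda_n\|Aw_n-Ay_n\|$. In particular, $\|r_n\|\le(1+\bar\lambda L)\|d_n\|$.*

*(iii) Let $\sqrt{\mu/(2-\mu)}<\sigma<1$, and call $n$ exceptional if $\|u_n-y_n\|>\sigma\|d_n\|$. The number of exceptional indices is bounded in terms of $\mu$, $\sigma$ and $\bar\lambda/\underline\lambda$.*

*Proof.* (i) The quotient in step 3 is at least $\mu/L$, which gives the bounds on $\lambda_n$. The increases of $\lambda_n$ sum to at most $\sum a_n$. Hence $\sum|\lambda_{n+1}-\lambda_n|\le2\bar\lambda$.

(ii) The vector $\nu_n=w_n-\lambda_nAw_n-y_n$ lies in $N_C(y_n)$. Projection onto $T_n$ gives $u_n=w_n-\lambda_nAy_n-\tau_n\nu_n$ with $\tau_n\ge0$, which proves the inclusion. Also $y_n=P_{T_n}(w_n-\lambda_nAw_n)$, so firm nonexpansiveness yields
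$$\|u_n-y_n\|^2\le\lambda_n\langle Aw_n-Ay_n,u_n-y_n\rangle.\tag{7}$$
The norm bounds follow.

(iii) For exceptional $n$, step 3 and (7) give
$$\|u_n-y_n\|^2\le\frac{\mu\lambda_n}{2\lambda_{n+1}}(1+\sigma^{-2})\|u_n-y_n\|^2.$$
Thus $\lambda_{n+1}/\lambda_n\le q:=\mu(1+\sigma^{-2})/2<1$, and $\kappa_n\ge1-q$. Now use (i). ∎

The next lemma uses (2) but does not depend on how $y_n$ and $u_n$ are computed.

**Lemma 3.3.** *Under (2) and (C2),*
$$\begin{aligned}x_{n+1}&=(1-b_n)x_n+b_nm_n=x_n-g_n,\\ w_{n+1}&=b_nx_n+(1-b_n)m_n=m_n+g_n.\end{aligned}\tag{8}$$
*Suppose also that $(w_n,y_n,u_n)$ satisfies (5) with $\epsilon_n,E_n$, and that $\langle r_n,y_n-x^*\rangle\ge-\epsilon_n$. Put $\Phi_n=\|x_n-x^*\|^2+\|w_n-x^*\|^2$. Then $\|m_n-x^*\|^2\le\Phi_n+E_n$ and*
$$\Phi_{n+1}+\rho(1-\sigma^2)\|d_n\|^2+t_n\|g_n\|^2\le\Phi_n+E_n.\tag{9}$$

*Proof.* By (C2), $\alpha_n=\rho b_n$ and $(1-\alpha_n)\delta_n=(1-\rho)b_n\theta_n$. Therefore
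$$x_{n+1}-x_n=b_n\big[(1-\rho)(w_n-x_n)+\rho(u_n-x_n)\big]=b_n(m_n-x_n).$$
Together with $w_{n+1}-x_n=(t_n-1)(x_{n+1}-x_n)$, this proves (8). It follows that
$$\Phi_{n+1}=\|x_n-x^*\|^2+\|m_n-x^*\|^2-2b_n(1-b_n)\|x_n-m_n\|^2.$$
Lemma 2.5 with $p=x^*$ and $s=0$ gives
$$\|m_n-x^*\|^2\le\|w_n-x^*\|^2-\rho(1-\sigma^2)\|d_n\|^2+E_n.$$
Both assertions follow, since $2(1-b_n)\ge1$ and $b_n\|x_n-m_n\|^2=t_n\|g_n\|^2$. ∎

**Theorem 3.4.** *Let (C1) and (C2) hold. Then Algorithm 1 satisfies $\sum\|v_n\|^2<\infty$. Moreover:*

*(i) if $A$ is monotone or satisfies (C3), then $x_n$, $w_n$ and $y_n$ converge weakly to the same point of $S_D$;*

*(ii) if $A$ is $\eta$-strongly pseudo-monotone, they converge strongly to the solution of VIP.*

*Proof.* Let $x^*\in S_D$. By Lemma 3.2(ii),
$$\langle v_n,y_n-x^*\rangle\ge\langle Ay_n,y_n-x^*\rangle\ge0.$$
By Lemma 3.2(iii), Lemma 3.3 applies with $\epsilon_n=0$ and only finitely many nonzero $E_n$. Hence $\Phi_n$ has a finite limit $\ell$, and $\sum\|d_n\|^2$ and $\sum t_n\|g_n\|^2$ are finite. Lemma 3.2 then gives $\sum\|v_n\|^2<\infty$ and $r_n\to0$.

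(i) Put $X_n=\|x_n-x^*\|^2$. Since $\|m_n-x^*\|^2=\ell-X_n+o(1)$, identity (8) gives
$$X_{n+1}-\tfrac\ell2=(1-2b_n)(X_n-\tfrac\ell2)+b_n\,o(1)-(1-b_n)t_n\|g_n\|^2.$$
Lemma 2.4(i) shows that $X_n\to\ell/2$. Thus $\|w_n-x^*\|$ converges.

Suppose that $w_n\rightharpoonup p$ along a subsequence. Then $y_n\rightharpoonup p$ along it, so $p\in C$. Fix $y\in C$. Since $\langle Ay_n,y-y_n\rangle\ge\langle v_n,y-y_n\rangle$, there are positive numbers $e_n\to0$ with
$$\langle Ay_n,y-y_n\rangle>-e_n.$$
If $A$ is monotone, then $\langle Ay,y-y_n\rangle>-e_n$, and so $\langle Ay,y-p\rangle\ge0$.

Under (C3) we use the perturbation argument of [13, 14]. Since $Ap\ne0$, we have $\liminf\|Ay_n\|>0$ along the subsequence. The points $y_n'=y+e_nAy_n/\|Ay_n\|^2$ therefore converge to $y$ along it, and $\langle Ay_n,y_n'-y_n\rangle>0$. Quasi-monotonicity gives $\langle Ay_n',y_n'-y_n\rangle\ge0$. In the limit, again $\langle Ay,y-p\rangle\ge0$.

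Thus $p\in S_D$. By Lemma 2.3, the whole sequences $w_n,y_n,m_n$ converge weakly to one point $p\in S_D$. For each $h\in H$, apply (8) and Lemma 2.4(i) to $|\langle x_n-p,h\rangle|$. This gives $x_n\rightharpoonup p$.

(ii) Here $\eta\|y_n-x^*\|^2\le\langle Ay_n,y_n-x^*\rangle\le\|v_n\|\,\|y_n-x^*\|$. Hence $y_n,w_n,m_n\to x^*$. By (8) and Lemma 2.4(i), also $x_n\to x^*$. ∎

## 4. Convergence rates

We first allow arbitrary steps in the sense of Definition 2.2.

**Theorem 4.1.** *Let $B$ be maximal monotone with $0\in Bx^*$, and let (C2) hold. Suppose that, for $n\le N$, (2) holds and $(w_n,y_n,u_n)$ is a $(\sigma,E_n)$-step for $B$ with step size $\lambda_n$. If $\sum_{n<N}\kappa_n\le V$, then*
$$\sum_{n\le N}t_n\big(\|d_n\|^2+\|g_n\|^2\big)\le KQ_N,\qquad Q_N:=t_1^2\Phi_1+\sum_{n\le N}t_nE_n,$$
*where $K$ depends only on $\sigma$, $\rho$ and $V$.*

*Proof.* Write $Q=Q_N$. Sums run over $n\le N$, and $\lesssim$ hides constants depending only on $\sigma,\rho,V$. By Lemma 3.3, the points $x_n,w_n,m_n$ lie in the closed ball of radius $\sqrt Q$ about $x^*$, and
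$$\sum\|d_n\|^2+\sum t_n\|g_n\|^2\lesssim Q.\tag{10}$$
It remains to insert the weight $t_n$ into the first sum.

*Step 1: an exact trajectory with the same anchors.* Put $\hat w_1=w_1$ and
$$s_n=\hat w_n-J_{\lambda_n}\hat w_n,\qquad\hat m_n=\hat w_n-\rho s_n,\qquad\hat w_{n+1}=b_nx_n+(1-b_n)\hat m_n.\tag{11}$$
The map $(1-\rho)I+\rho J_{\lambda_n}$ is nonexpansive and fixes $x^*$. Hence $\hat w_n$ and $\hat m_n$ stay in the same ball.

Put $\xi_n=w_n-\hat w_n$ and $\zeta_n=m_n-\hat m_n$. By (8) and (11),
$$\xi_1=0,\qquad\xi_{n+1}=(1-b_n)\zeta_n.$$
Since $s_n\in\lambda_nB(J_{\lambda_n}\hat w_n)$, Lemma 2.5 with $p=J_{\lambda_n}\hat w_n$ and $s=s_n$ gives
$$\|\zeta_n\|^2+\rho\|d_n-s_n\|^2\le\|\xi_n\|^2+\rho\sigma^2\|d_n\|^2+\rho E_n.\tag{12}$$
In particular,
$$\|\xi_{n+1}\|^2+b_n\|\zeta_n\|^2+\rho\|d_n-s_n\|^2\le\|\xi_n\|^2+\rho\sigma^2\|d_n\|^2+\rho E_n.\tag{13}$$
Summing (13) and using (10), we get $\sum b_n\|\zeta_n\|^2\lesssim Q$. Thus the vectors
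$$\hat g_n:=\hat w_{n+1}-\hat m_n=b_n(x_n-\hat m_n)=g_n+b_n\zeta_n$$
satisfy
$$\sum t_n\|\hat g_n\|^2\lesssim Q,\qquad t_n\|\hat g_n\|\le2\sqrt Q.\tag{14}$$

*Step 2: the exact trajectory has small residuals.* As in the analysis of Halpern's iteration in [18], we estimate the increments
$$\Delta_n:=\hat w_{n+1}-\hat w_n=\hat g_n-\rho s_n.$$
Let $n<N$. Subtracting two consecutive instances of $t_n\hat w_{n+1}=x_n+(t_n-1)\hat m_n$ gives
$$t_{n+1}\Delta_{n+1}=(t_{n+1}-1)(\hat m_{n+1}-\hat m_n)-g_n-(t_{n+1}-t_n)\hat g_n.$$
By nonexpansiveness and (4),
$$\|\hat m_{n+1}-\hat m_n\|\le\|\Delta_n\|+\kappa_n\rho\|s_n\|\le(1+\kappa_n)\|\Delta_n\|+\kappa_n\|\hat g_n\|.$$
Consequently,
$$t_{n+1}\|\Delta_{n+1}\|\le(t_{n+1}-1)\big[(1+\kappa_n)\|\Delta_n\|+\kappa_n\|\hat g_n\|\big]+\|g_n\|+\tfrac12\|\hat g_n\|.\tag{15}$$
Define
$$Y_n=\frac{t_n\|\Delta_n\|}{\prod_{j<n}(1+\kappa_j)},\qquad h_n=t_n(2\|g_n\|+\|\hat g_n\|).$$
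The product lies in $[1,e^V]$. Since $t_{n+1}-1\le t_n(1-b_n/2)$, inequalities (14) and (15) give
$$Y_{n+1}\le(1-\tfrac{b_n}{2})Y_n+\tfrac{b_n}{2}h_n+2\kappa_n\sqrt Q.$$
By (10) and (14), $\sum b_nh_n^2\lesssim Q$. Both $\hat w_1$ and $\hat w_2$ are within $\sqrt{\Phi_1}$ of $x^*$, so $Y_1\le2t_1\sqrt{\Phi_1}\le2\sqrt Q$. Lemma 2.4(ii) now yields $\sum t_n\|\Delta_n\|^2\lesssim Q$. Since $\rho s_n=\hat g_n-\Delta_n$, we conclude that
$$\sum t_n\|s_n\|^2\lesssim Q.\tag{16}$$

*Step 3: absorbing the relative errors.* We have $t_{n+1}\le t_n(1+b_n)$, and therefore $t_{n+1}\|\xi_{n+1}\|^2\le t_n\|\zeta_n\|^2$. Multiply (12) by $t_n$ and sum. The terms $t_n\|\xi_n\|^2$ telescope, leaving
$$\sum t_n\|d_n-s_n\|^2\le\sigma^2\sum t_n\|d_n\|^2+Q.$$
The triangle inequality in the weighted $\ell^2$ space gives
$$(1-\sigma)\Big(\sum t_n\|d_n\|^2\Big)^{1/2}\le\Big(\sum t_n\|s_n\|^2\Big)^{1/2}+\sqrt Q.$$
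Together with (16), this proves the theorem. ∎

**Remark 4.2.** Take the parameters (6), a constant step size and $E_n=0$. Then $w_1=x_1$ and $\sum_{n\le N}t_n\ge N^2/4$, so
$$\min_{n\le N}\|w_n-y_n\|\le K(\sigma,\rho)\,\frac{\|x_1-x^*\|}{N}.\tag{17}$$
At a minimizing index, (5) gives $\|r_n\|=O(1/N)$ and $\epsilon_n=O(1/N^2)$. Korpelevich's step and Tseng's forward-backward-forward step are HPE steps when $\lambda L<1$ [15, 22]. Inserting either of them unchanged into (2) therefore gives (17).

Restarting the comparison trajectory at every index gives a bound for the last iterate.

**Theorem 4.3.** *Suppose that the hypotheses of Theorem 4.1 hold for every $N$, with the parameters (6), with $\sum\kappa_n\le V<\infty$, and with $E_n=0$ for all large $n$. Then $\|d_N\|=O(N^{-\omega})$ for every $\omega<(1+\sigma^2)/(1+\sigma)^2$.*

*Proof.* Put $Q=\sup_NQ_N<\infty$ and fix $\sigma'\in(\sigma,1)$. Let $k_0=\lceil N/2\rceil$. Take $N$ so large that $E_n=0$ and $(1+b_n/\rho)\sigma^2\le\sigma'^2$ for $n\ge k_0$. For these $n$ we have $b_n\le4/N$, and hence $\|g_n\|\le\gamma:=8\sqrt Q/N$.

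For $k_0\le n\le N$, define
$$\pi_n=\prod_{j=n}^{N-1}\Big(1+\kappa_j+\frac6N\Big),\qquad f_n=\pi_n\big(\|g_n-\rho d_n\|+\gamma\big).$$
The weights $\pi_n$ are nonincreasing and lie in $[1,e^{V+3}]$. Also $f_n\ge\rho\pi_n\|d_n\|$.

Fix $k\in[k_0,N]$ and start (11) at $\hat w_k=w_k$. Inequalities (13) and (15) hold for $n\ge k$, with $\xi_k=0$ and $\|\hat g_n\|\le\gamma$. By (15),
$$\|\Delta_{n+1}\|+\gamma\le(1+\kappa_n+6/N)(\|\Delta_n\|+\gamma).$$
Thus $\hat f_n:=\pi_n(\|\Delta_n\|+\gamma)$ is nonincreasing on $[k,N]$. Moreover,
$$\begin{aligned}|f_n-\hat f_n|^2&\le\pi_n^2\big(\rho\|d_n-s_n\|+b_n\|\zeta_n\|\big)^2\\&\le\pi_n^2(\rho+b_k)\big(\rho\|d_n-s_n\|^2+b_n\|\zeta_n\|^2\big).\end{aligned}$$
Sum (13) with the nonincreasing weights $\pi_n^2$. Since $\xi_k=0$, we obtain
$$\sum_{n=k}^l|f_n-\hat f_n|^2\le(\rho+b_k)\rho\sigma^2\sum_{n=k}^l\pi_n^2\|d_n\|^2\le\sigma'^2\sum_{n=k}^lf_n^2\qquad(k\le l\le N).$$
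Put $F_k=\sum_{n=k}^Nf_n^2$. The cases $l=N$ and $l=k$ give
$$(1-\sigma')\sqrt{F_k}\le\sqrt{N-k+1}\,\hat f_k\le(1+\sigma')\sqrt{N-k+1}\,f_k.$$
With $\chi=\big((1-\sigma')/(1+\sigma')\big)^2$, this means that
$$F_{k+1}=F_k-f_k^2\le\Big(1-\frac{\chi}{N-k+1}\Big)F_k\qquad(k_0\le k<N).$$
The numbers $f_n$ do not depend on $k$, so these inequalities can be multiplied. They yield $F_N=O(N^{-\chi})F_{k_0}$.

By Theorem 4.1, $\sum_{n\ge k_0}\|d_n\|^2=O(1/N)$. Since also $N\gamma^2=O(1/N)$, we have $F_{k_0}=O(1/N)$. Hence $\rho^2\|d_N\|^2\le F_N=O(N^{-1-\chi})$. Finally, $(1+\chi)/2\to(1+\sigma^2)/(1+\sigma)^2$ as $\sigma'\downarrow\sigma$. ∎

We return to Algorithm 1. It accepts exceptional steps, and these may occur late, when $t_n$ is large. The additive errors $E_n$ allow us to obtain a uniform bound nonetheless.

**Theorem 4.4.** *Let $A$ be monotone and $L$-Lipschitz, let $x^*\in S$, and let (C2) hold. Put $R=\max\{\|x_0-x^*\|,\|x_1-x^*\|\}$. Then Algorithm 1 satisfies*
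$$\sum_{n=1}^\infty(1+\theta_n)\|v_n\|^2\le K^2L^2R^2,\qquad\min_{n\le N}\|v_n\|\le\frac{KLR}{\sqrt{\Theta_N}},\tag{18}$$
*where $K$ depends only on $\mu,\rho,\theta_1,\lambda_1L$ and $L\sum a_n$. With the parameters (6), the following also hold.*

*(i) $\min_{n\le N}\|v_n\|=o(1/N)$.*

*(ii) For every nonempty bounded $D\subset C$,*
$$\operatorname{dist}(x_N,C)+\max\Big\{0,\sup_{z\in D}\langle Az,x_N-z\rangle\Big\}=o(1/N).$$

*(iii) $\|v_N\|=O(N^{-\omega})$ for every $\omega<1/\big(1+\sqrt{\mu(2-\mu)}\big)$.*

*Proof.* Replacing $A,\lambda_n,a_n$ by $A/L,L\lambda_n,La_n$ leaves the iterates unchanged, so assume $L=1$. Here $\lesssim$ hides constants depending only on the quantities listed for $K$.

Take $B=A+N_C$ and $\sigma=\sqrt\mu$. Put $E_n=\|u_n-y_n\|^2$ for exceptional $n$, and $E_n=0$ otherwise. By Lemma 3.2, Theorem 4.1 applies for every $N$, and $E_n\lesssim\|d_n\|^2$. With $Q_0=t_1^2\Phi_1\lesssim R^2$, we claim that
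$$t_n\|d_n\|^2\lesssim Q_{n-1}\qquad(n\ge1).\tag{19}$$

If $v\in By$, then $y=P_C(y-\lambda_nAy+\lambda_nv)$. Comparison with the definition of $y_n$ gives
$$\|d_n\|\le(2+\bar\lambda)\|w_n-y\|+\bar\lambda\|v\|.$$
For $n=1$, the choice $(y,v)=(x^*,0)$ proves (19). For $n\ge2$, choose $(y,v)=(y_{n-1},v_{n-1})$. By (8),
$$w_n-y_{n-1}=g_{n-1}+d_{n-1}-\rho r_{n-1},$$
so Lemma 3.2 gives $\|d_n\|\lesssim\|g_{n-1}\|+\|d_{n-1}\|$. Since $t_n\le2t_{n-1}$, Theorem 4.1 with $N=n-1$ proves (19).

Thus $Q_n\lesssim Q_{n-1}$ at exceptional indices, and $Q_n=Q_{n-1}$ at all others. Lemma 3.2(iii) bounds the number of exceptional indices, so $\sup_NQ_N\lesssim R^2$. Theorem 4.1 and $\|v_n\|\lesssim\|d_n\|$ now give (18).

(i) By (18), $\sum_{N/2<n\le N}n\|v_n\|^2\to0$. The weights in this sum have total of order $N^2$.

(ii) Denote the expression in (ii) by $G(x_N)$. The function $G$ is finite, convex and nonnegative on $H$. For $z\in D$, monotonicity gives
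$$\langle Az,m_n-z\rangle\le\langle v_n,y_n-z\rangle+\|Az\|\,\|m_n-y_n\|.$$
Also $\operatorname{dist}(m_n,C)\le\|m_n-y_n\|$. Hence $G(m_n)=O(\|d_n\|)$. By (8) with $b_n=2/(n+4)$,
$$(n+3)(n+4)G(x_{n+1})\le(n+2)(n+3)G(x_n)+2(n+3)G(m_n).$$
It therefore suffices to show that $\sum_{n\le N}(n+3)\|d_n\|=o(N)$. For fixed $M$,
$$\sum_{M<n\le N}(n+3)\|d_n\|\le(N+3)\Big(\sum_{n>M}(n+3)\|d_n\|^2\Big)^{1/2},$$
and the last factor tends to zero as $M\to\infty$.

(iii) By Lemma 3.2, Theorem 4.3 applies with every $\sigma\in(\sqrt{\mu/(2-\mu)},1)$. As $\sigma$ decreases to the left endpoint, $(1+\sigma^2)/(1+\sigma)^2$ tends to $1/(1+\sqrt{\mu(2-\mu)})$. ∎

Theorem 4.1 uses no smoothness of $B$, so it also yields rates for non-Lipschitz operators.

**Algorithm 2**

1. Choose $x_1\in H$, $\lambda_1>0$ and $\varepsilon>0$. Set $x_0=x_1$ and $\lambda=\lambda_1$.
2. Starting from $n=1$, run (2) and (3) with the parameters (6) and the constant step size $\lambda$. Stop as soon as $v_n=(w_n-u_n)/\lambda$ satisfies $\|v_n\|\le\varepsilon$.
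3. If an iteration has $\|v_n\|>\varepsilon$ and $\|u_n-y_n\|>\frac12\|w_n-y_n\|$, halve $\lambda$ and begin step 2 again.

**Corollary 4.5.** *Let $A$ be monotone and uniformly continuous on $H$, let $S\ne\emptyset$, and put $R=\operatorname{dist}(x_1,S)$. Let $\tau>0$ be such that $\|x-y\|\le\tau$ implies $\|Ax-Ay\|\le\varepsilon/3$. Then Algorithm 2 finds a point with residual at most $\varepsilon$ within*
$$K(\rho)\Big(\frac R\tau+\frac{R}{\lambda_1\varepsilon}+\log\Big(2+\frac{\lambda_1\varepsilon}{\tau}\Big)\Big)$$
*iterations in total. If $A$ is $\nu$-Hölder with $0<\nu\le1$, this is $O(\varepsilon^{-1/\nu})$ as $\varepsilon\to0$.*

*Proof.* The inclusion in Lemma 3.2(ii) and inequality (7) do not require Lipschitz continuity. At an iteration that causes a restart,
$$\lambda\varepsilon<\|r_n\|<3\|u_n-y_n\|\le3\lambda\|Aw_n-Ay_n\|.$$
Hence $\|d_n\|>\tau$. Divide the segment $[y_n,w_n]$ into at most $2\|d_n\|/\tau$ pieces of length at most $\tau$. This gives
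$$\tfrac12\|d_n\|<\lambda\|Aw_n-Ay_n\|\le\frac{2\lambda\varepsilon}{3\tau}\|d_n\|,$$
so $\lambda>3\tau/(4\varepsilon)$. Therefore $\lambda$ never falls below $\min\{\lambda_1,3\tau/(8\varepsilon)\}$.

Iterations that neither stop nor restart are $(\frac12,0)$-steps, and for them $\lambda\varepsilon<\frac32\|d_n\|$. By (17), a run with step size $\lambda$ has at most $1+O(R/(\lambda\varepsilon))$ iterations. Sum over the successive halvings. In the Hölder case, take $\tau$ proportional to $\varepsilon^{1/\nu}$. ∎

For comparison, the extragradient bound of Dang and Lan [8], which holds for a wider class of generalized monotone operators, is $O(\varepsilon^{-2/\nu})$.

## 5. Sharpness of the rate

Put $\beta_n=\alpha_n\theta_n+(1-\alpha_n)\delta_n$. The following condition covers both (C2) and the parameters of [13].

**(C4)** The parameters are prescribed in advance, with $0\le\theta_n\le\theta_{n+1}$, $0\le\delta_n\le\delta<1$ and $0\le\alpha_n\le1$. Moreover, $\alpha_n\le\Gamma(1-\beta_n)$ for some $\Gamma\ge1$.

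Under (C2), $\beta_n=b_n\theta_n\le1-2b_n$, so (C4) holds with $\delta=1-\rho$ and $\Gamma=1$. In [13], $\theta_n\le1$, $\alpha_n<1/3$ and $\delta_n\le\delta<1$. Then $1-\beta_n\ge\frac23(1-\delta)$, and (C4) holds with $\Gamma=1/(1-\delta)$.

**Theorem 5.1.** *Let (C4) hold, and fix $L>0$ and the step-size data of Algorithm 1. There is $c'>0$, depending only on $\delta,\Gamma,\bar\lambda,L$, with the following property. For every $N$ there is a linear monotone $L$-Lipschitz operator on $C=H=\mathbb R^2$, with $S=\{0\}$, such that Algorithm 1 started at $x_0=x_1=(1,0)$ satisfies*
$$\min_{n\le N}\min\{\|v_n\|,\|Ax_n\|\}\ge\frac{c'}{\sqrt{\Theta_N}+\theta_N}.$$

*Proof.* By (C4), $1-\beta_n\ge1-\delta-\Gamma\theta_n(1-\beta_n)$. Thus
$$(1-\beta_n)(1+\theta_n)\ge c_0:=(1-\delta)/\Gamma.\tag{20}$$
Put $M=6\Gamma$, $M'=2\Gamma M+2M^2/c_0$, and
$$c=\min\Big\{\frac{c_0}{4M},\frac1{\sqrt{2M'}},\bar\lambda L\Big\},\qquad h=\frac{c}{\sqrt{\Theta_N}+\theta_N}.$$
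For $n\le N$ we have $(1+\theta_n)Mh\le c_0/4\le1/4$. By (20), also $4Mh\le1-\beta_n$.

Identify $\mathbb R^2$ with $\mathbb C$, and let $Ax=i(h/\bar\lambda)x$. Then $T_n=H$ and
$$y_n=(1-ih_n)w_n,\qquad u_n=(1-\psi_n)w_n,$$
where $h_n=h\lambda_n/\bar\lambda\le h$ and $\psi_n=ih_n+h_n^2$. In particular, $|\psi_n|\le2h$ and $|\operatorname{Re}\psi_n|\le h^2$.

As long as $x_n\ne0$, define $p_n=(x_n-x_{n-1})/x_n$ and $q_n=(x_{n+1}-x_n)/x_n$. By (2),
$$p_1=0,\qquad q_n=\beta_np_n-\alpha_n\psi_n(1+\theta_np_n),\qquad p_{n+1}=\frac{q_n}{1+q_n}.$$
We show by induction that, for $n\le N$,
$$x_n\ne0,\qquad|p_n|\le Mh,\qquad|\operatorname{Re}p_n|\le M'(1+\theta_n)h^2.\tag{21}$$
Assuming (21) at index $n$, we obtain
$$|q_n|\le\beta_nMh+3\Gamma(1-\beta_n)h=\tfrac12(1+\beta_n)Mh\le\tfrac14$$
and
$$|\operatorname{Re}q_n|\le\big(\beta_nM'+2\Gamma M(1-\beta_n)\big)(1+\theta_n)h^2.$$
Hence $x_{n+1}\ne0$ and $|p_{n+1}-q_n|\le2M^2h^2$. This error is at most $\frac12(1-\beta_n)Mh$. By (20), it is also at most $(2M^2/c_0)(1-\beta_n)(1+\theta_n)h^2$. These two bounds give (21) at index $n+1$.

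It follows that
$$|x_{n+1}|/|x_n|\ge1-|\operatorname{Re}q_n|\ge1-M'(1+\theta_n)h^2.$$
Therefore $|x_n|\ge1-M'h^2\Theta_N\ge\frac12$ for $n\le N$. Also $|y_n|\ge|w_n|=|x_n|\,|1+\theta_np_n|\ge\frac14$. Since $v_n=Ay_n$, the assertion holds with $c'=c/(4\bar\lambda)$. ∎

**Remark 5.2.** Under (C2), $\theta_n^2-\theta_{n-1}^2\le\theta_n$, so $\theta_N^2\le\theta_1^2+\Theta_N$. Theorems 4.4 and 5.1 therefore show that, for fixed $L$, $R$ and algorithm parameters, the worst-case best residual on monotone problems has exact order $\Theta_N^{-1/2}$. The operator in Theorem 5.1 depends on $N$, so this is consistent with Theorem 4.4(i).

For the parameters of [13], $\Theta_N\le2N$, and the lower bound has order $N^{-1/2}$. Finally, (C2) allows $\rho=1$, which gives $\delta_n=0$. The improvement in order thus comes from the growth of $\theta_n$ together with the decay of $\alpha_n$. The second inertial term is compatible with this improvement but is not needed for it.
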